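# Elliptical Tail Copula: Estimation by Counting Pareto Optimal Points

Claude

*Autonomous unpublished manuscript*

## Summary

The tail copula of an elliptical copula with a regularly varying generator is determined by the correlation $\rho$ and the tail index $\alpha$. Klüppelberg, Kuhn and Peng (2006) recover $\alpha$ from joint exceedances, whose number decreases exponentially in $\alpha$. We propose a rank-based estimator which counts Pareto optimal points instead. For bivariate iid data, fixed $|\rho|<1$ and suitable intermediate sequences $k$, its relative error is asymptotically normal at rate $\sqrt k$, with a variance that stays bounded as $\alpha\to\infty$. With centering at a finite-level index, this holds for every generator in the Fréchet or Gumbel domain of attraction, so asymptotic independence is included. A second order condition on the generator gives the bias.

On Hall–Welsh classes with known second order parameter $\beta$, the estimator attains the minimax rate uniformly over indices that are bounded away from zero and $o(n^{2\beta/(2\beta+1)})$. On these classes, tail dependence coefficients as small as $\exp\{-o(n^{\beta/(2\beta+1)})\}$ are estimated with vanishing relative error, and this range is sharp.

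**Keywords:** Asymptotic independence, Asymptotic normality, Elliptical copula, Minimax rate, Pareto optimal points, Tail copula.

## 1 Introduction

Joint extreme losses are of central concern in risk management, and data on them are scarce. When extremal dependence is weak, a sample may contain many large values of each risk factor and not a single joint exceedance. We ask how much of the dependence can then be learned under an elliptical copula.

Let $X_i=(X_{i1},X_{i2})^T$, $i=1,\dots,n$, be iid with unknown continuous marginals $F_1,F_2$ and tail copula
$$\lambda^X(x,y)=\lim_{t\to0}t^{-1}P\big(1-F_1(X_{11})\le tx,\ 1-F_2(X_{12})\le ty\big).$$
We assume that $X_i$ has the copula of an elliptical vector with correlation $\rho\in(-1,1)$, which we write as
$$Z=G\,\big(\sin\Theta,\ \sin(\omega-\Theta)\big)^T,\qquad \omega=\pi/2+\arcsin\rho .$$
The *generator* $G>0$ is independent of $\Theta$, which is uniform on $(-\pi,\pi]$. If $P(G>\cdot)$ is regularly varying with index $-\alpha$, then by Theorem 5.1 of Klüppelberg, Kuhn and Peng (2006), henceforth KKP, $\lambda^X(x,y)$ equals
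$$\lambda(\alpha;x,y,\rho)=\frac{\int_0^\omega\min\{x\sin^\alpha\theta,\ y\sin^\alpha(\omega-\theta)\}\,d\theta}{\int_0^\pi\sin^\alpha\theta\,d\theta}.\tag{1.1}$$

KKP equate (1.1) with the empirical tail copula
$$\widehat\lambda^{\rm emp}(x,y;k)=\frac1k\sum_{i=1}^n\mathbf 1\Big(1-\widehat F_1(X_{i1})\le\frac kn x,\ 1-\widehat F_2(X_{i2})\le\frac kn y\Big),$$
where $\widehat F_j$ is the empirical marginal. They solve for $\alpha$ and average over directions with a weight function $w$. Their main results, Theorems 2.2 and 2.3, give asymptotic normality for a fixed $\alpha<\infty$. They leave the best choice of $w$ open.

Later work refined the fitting step. Einmahl, Krajina and Segers (2008) and Krajina (2012) use moments. Einmahl, Kiriliouk and Segers (2018) use optimally weighted least squares and allow for bias correction. Bücher, Choi, Effertz and Volgushev (2026) treat moment estimators in high dimensions. All these methods rest on joint exceedances. However,
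$$\lambda(\alpha;1,1,\rho)\le\big((1+\rho)/2\big)^{\alpha/2},\tag{1.2}$$
so joint exceedances disappear quickly as $\alpha$ grows.

If the marginals are elliptical too, one can estimate the tail of $G$ directly; see Klüppelberg, Kuhn and Peng (2007) and, for the Gumbel domain, Hashorva (2010). With unknown marginals, Huser, Opitz and Thibaud (2017) and Lalancette, Engelke and Volgushev (2021) cover asymptotic independence through parametric models for the copula or its joint tail.

Our estimator needs no joint exceedances. It uses the mean number of Pareto optimal points in a random subsample, which grows linearly in $\alpha$. This improves the theorems of KKP in three ways.

1. Regular variation is no longer needed for asymptotic normality. The Gumbel domain is covered, as are indices that grow with $n$ under conditions (A1) and (A2) below.
2. Under a second order condition, the tail copula is estimated in relative error, uniformly over all $x,y>0$. On Hall–Welsh classes the rate is minimax in both $n$ and $\alpha$, over the range stated in the Summary.
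3. For a Fréchet generator, $\rho>0$ and large $\alpha$, the asymptotic mean squared error is exponentially smaller than that of KKP, whatever their weight function and sample fraction.

Our second order condition concerns $G$, as in Klüppelberg, Kuhn and Peng (2007), whereas that of KKP concerns the copula. We do not claim that the two are equivalent. Nor do we claim a smaller error than existing estimators when $\alpha$ is small.

Several ingredients have precedents. The number of Pareto optimal points was studied by Barndorff-Nielsen and Sobel (1966). Carnal (1970) related the size of the convex hull of a spherical sample to its radial tail. Dominance counts underlie the Kendall process of Genest and Rivest (1993). The closest statistical idea is that of Dombry, Ribatet and Stoev (2018), who estimate the probability that one observation dominates a block. Projections of subsample statistics are used for tail inference by Oorschot, Segers and Zhou (2023). Our lower bound adapts the two-point argument of Hall and Welsh (1984).

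Section 2 contains the estimator and its limit theory, and section 3 the comparisons. Higher dimensions are treated in section 4. The proofs are in section 5.

## 2 Methodology and Main Results

Inequalities between vectors are componentwise. Put $N_i=\#\{l:X_l>X_i\}$ and
$$T(q)=\sum_{i=1}^n\mathbf 1\big(\widehat F_1(X_{i1})>\tfrac12,\ \widehat F_2(X_{i2})>\tfrac12\big)(1-q)^{N_i},\qquad 0<q<1 .$$
Suppose each observation is retained independently with probability $q$. Given the data, $qT(q)$ is the expected number of retained points that exceed both medians and are dominated by no retained point.

To calibrate this count, define for $\theta,\phi\in(0,\omega)$
$$D(\theta,\phi)=\max\Big\{\ln\frac{\sin\theta}{\sin\phi},\ \ln\frac{\sin(\omega-\theta)}{\sin(\omega-\phi)}\Big\},$$
$$s_\alpha(\theta)=\int_0^\omega e^{-\alpha D(\theta,\phi)}d\phi,\qquad \kappa(\alpha,\omega)=\int_0^\omega\frac{d\theta}{s_\alpha(\theta)} .$$
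Let $\zeta(\alpha)=\alpha\,\partial_\alpha\ln\kappa(\alpha,\omega)$ and $\mathcal I=\{\theta\in(0,\omega):\theta<\pi/2,\ \omega-\theta<\pi/2\}$. In contrast to (1.1), whose inversion in KKP requires a restriction on the directions, $\kappa$ can always be inverted.

**Theorem 2.1.** *For every $\omega\in(0,\pi)$, the function $\kappa(\cdot,\omega)$ has a positive derivative and maps $(0,\infty)$ onto $(1,\infty)$. As $\alpha\to\infty$,*
$$\frac{\kappa(\alpha,\omega)}{\alpha}\to\int_{\mathcal I}\frac{d\theta}{\tan\theta+\tan(\omega-\theta)}\qquad\text{and}\qquad\zeta(\alpha)\to1 .$$

Kendall's tau equals $\tau=\frac2\pi\arcsin\rho$ (Lindskog, McNeil and Schmock, 2003). With its sample version $\widehat\tau$, put $\widehat\omega=\frac\pi2(1+\widehat\tau)$ and $\widehat\rho=\sin(\frac\pi2\widehat\tau)$. Given $k=k(n)$, we define $\widehat\alpha$ and $\widehat\lambda$ by
$$\widehat q=\inf\{q\in(0,1):T(q)\le k\},\qquad \kappa(\widehat\alpha,\widehat\omega)=k\widehat q,\qquad \widehat\lambda(x,y)=\lambda(\widehat\alpha;x,y,\widehat\rho).\tag{2.1}$$
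Here $\inf\emptyset=1$. If $k\widehat q\le1$ or $|\widehat\tau|=1$, the estimators are given arbitrary values.

The generator may depend on $n$, while $\rho$ is fixed. Let $r(p)=\inf\{x:P(G>x)\le p\}$ and $\langle u\rangle=\max(u,1/u)$. For positive constants $\alpha_n$, put
$$Y_n(u)=\alpha_n\ln\frac{r(ku/n)}{r(k/n)},\qquad \Psi_n(u)=\sqrt k\,\big(Y_n(u)+\ln u\big).$$
We use the following conditions, for some $\delta>0$ and $C_0\ge1$ and all large $n$.

**(A1)** $\alpha_n\to\alpha_\infty\in(0,\infty]$, $\ \alpha_n/k\to0$ and $k\le n^{1-2\delta}$.

**(A2)** $Y_n(u)\to-\ln u$ for every $u>0$, and
$$C_0^{-1}\langle u\rangle^{-1/8}\le Y_n(u/2)-Y_n(u)\le C_0\langle u\rangle^{1/8},\qquad 0<u\le n^\delta .$$

**(A3)** $|\Psi_n(u)|\le C_0(u^{-1/8}+u^{C_0})$ for $0<u\le n^\delta$.

These conditions are verified for standard models in Remark 2.4.

The population version of (2.1) is defined through $S(z)=P(Z>z)$ and
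$$\mu(q)=nE\big[\mathbf 1(Z>0)(1-qS(Z))^{n-1}\big],\qquad \mu(q_n)=k,\qquad\kappa(\alpha_n^*,\omega)=kq_n .$$

Next we define the limiting variance and bias. For $\alpha<\infty$, put $a(\theta)=\alpha s_\alpha(\theta)$. Let $P_\theta$ be the law of $\alpha D(\theta,\phi)$ when $\phi$ has density $e^{-\alpha D(\theta,\phi)}/s_\alpha(\theta)$, and set
$$\sigma^2(\alpha)=\frac1{\kappa(\alpha,\omega)\zeta^2(\alpha)}\int_0^\omega\!\!\int_0^\infty\Big(e^{-us_\alpha(\theta)}-\int_0^\omega\frac{\exp\{-us_\alpha(\phi)e^{\alpha D(\phi,\theta)}\}}{s_\alpha(\phi)}d\phi\Big)^2du\,d\theta .$$
This is positive, since the integrand tends to $(1-\kappa)^2$ as $u\to0$.

For $\alpha=\infty$, put $a(\theta)=\tan\theta+\tan(\omega-\theta)$ on $\mathcal I$ and $a(\theta)=\infty$ elsewhere. Let $P_\theta$ be standard exponential, and set $\zeta(\infty)=1$ and $\sigma^2(\infty)=1/2$.

In both cases, let $t_0=(2\pi)^{-1}\int_0^\omega d\theta/a(\theta)$ and
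$$b(\alpha,\Psi)=\frac1{2\pi\zeta(\alpha)}\int_{a(\theta)<\infty}\int_0^\infty t_0ua(\theta)e^{-t_0ua(\theta)}\int\big(\Psi(u)-\Psi(ue^{-v})\big)P_\theta(dv)\,du\,d\theta .$$

**Theorem 2.2.** *Suppose that (A1) and (A2) hold.*

*(a) The constants $\alpha_n^*$ exist for large $n$, $\alpha_n^*/\alpha_n\to1$, and*
$$\sqrt k\,\big(\widehat\alpha/\alpha_n^*-1\big)\xrightarrow{d}N\big(0,\sigma^2(\alpha_\infty)\big).$$

*(b) If (A3) also holds, then $\sqrt k(\alpha_n^*/\alpha_n-1)=O(1)$. If moreover $\Psi_n$ converges locally uniformly on $(0,\infty)$ to a continuous $\Psi$, then*
$$\sqrt k\,\big(\widehat\alpha/\alpha_n-1\big)\xrightarrow{d}N\big(b(\alpha_\infty,\Psi),\ \sigma^2(\alpha_\infty)\big).$$

The corresponding result for the tail copula controls the relative error in all directions.

**Theorem 2.3.** *Suppose that (A1)–(A3) hold, and put $L_n(x,y)=\partial_\alpha\ln\lambda(\alpha_n;x,y,\rho)$. Then $\sup_{x,y>0}|L_n(x,y)|=O(1)$ and*
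$$\sup_{x,y>0}\Big|\ln\frac{\widehat\lambda(x,y)}{\lambda(\alpha_n;x,y,\rho)}-L_n(x,y)(\widehat\alpha-\alpha_n)\Big|=o_p\Big(\frac{\alpha_n}{\sqrt k}\Big).$$

When $G$ is regularly varying with tail index $\alpha_n$, the denominator is the true tail copula $\lambda^X$.

**Remark 2.4.** (a) Let $G$ be fixed and in the Fréchet or Gumbel domain of attraction. Then $\alpha(p)\ln(r(pu)/r(p))\to-\ln u$ as $p\to0$, for a slowly varying function $\alpha(p)$. This function is the constant tail index in the first case and tends to infinity in the second (de Haan and Ferreira, 2006, section 1.2). With $\alpha_n=\alpha(k/n)$ and $k\le n^{1-2\delta}$, we have
$$Y_n(u/2)-Y_n(u)=(\ln2+o(1))\,\frac{\alpha(k/n)}{\alpha(ku/n)}$$
uniformly in $u\le n^\delta$. Potter's bounds give (A2). Thus Theorem 2.2(a) applies to every such generator, for instance with $k=\lceil n^\gamma\rceil$ and any $\gamma\in(0,1)$. No density or second order condition is needed.

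(b) In the Fréchet case, assume the usual condition for Hill's estimator: for some $\beta\ge0$,
$$\frac{\alpha\ln(r(pu)/r(p))+\ln u}{A(p)}\to\frac{1-u^\beta}\beta,\qquad \sqrt kA(k/n)\to\ell\in\mathbb R .$$
After replacing $A$ by an equivalent function, the error in the first limit is at most $\varepsilon u^\beta\langle u\rangle^\varepsilon$ once $p$ and $pu$ are small (de Haan and Ferreira, 2006, Theorem B.2.18). Hence, under (A1), Theorem 2.2(b) applies with $\Psi(u)=\ell(1-u^\beta)/\beta$.

(c) Let $P(G>x)=\exp(-x^\vartheta)$, so that $\vartheta=2$ gives the Gaussian copula. Then $\alpha_n=\vartheta\ln(n/k)$ and $|\Psi_n(u)|\le\sqrt k(\ln u)^2/\ln(n/k)$ for $u\le n^\delta$. If $k/\ln n\to\infty$ and $k=o(\ln^2n)$, then $\widehat\vartheta=\widehat\alpha/\ln(n/k)$ satisfies
$$\sqrt k(\widehat\vartheta/\vartheta-1)\xrightarrow{d}N(0,1/2).$$
This gives a rank-based estimator of the residual dependence index $((1+\rho)/2)^{\vartheta/2}$ derived by Hashorva (2010).

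## 3 Theoretical Comparisons

First we compare (2.1) with arbitrary estimators, including those that observe the elliptical sample itself. Fix $\beta,B,\alpha_0>0$. Let $\mathcal H(\alpha)$ be the Hall–Welsh class of generators which, for some $r_0>0$, satisfy
$$|\alpha\ln(r(p)/r_0)+\ln p|\le Bp^\beta,\qquad 0<p\le1/2 .$$

**Theorem 3.1.** *Let $k=\lceil n^{2\beta/(2\beta+1)}\rceil$.*

*(a) If $\bar\alpha_n=o(k)$, then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\alpha_0\le\alpha\le\bar\alpha_n}\ \sup_{G\in\mathcal H(\alpha)}P\Big(|\widehat\alpha-\alpha|+\sup_{x,y>0}\Big|\ln\frac{\widehat\lambda(x,y)}{\lambda^X(x,y)}\Big|>\frac{M\alpha}{\sqrt k}\Big)=0 .$$

*(b) There is $c>0$ such that, for all $n\ge2$, all $\alpha_1\ge\alpha_0$ and every estimator $\widetilde\alpha$ based on $\rho$ and $n$ independent copies of $Z$,*
$$\sup_{\alpha_1\le\alpha\le2\alpha_1}\ \sup_{G\in\mathcal H(\alpha)}P\big(|\widetilde\alpha-\alpha|\ge c\alpha/\sqrt k\big)\ge1/4 .$$
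*The same holds with $|\ln(\widetilde\lambda/\lambda^X(1,1))|$ in place of $|\widetilde\alpha-\alpha|$, for every positive estimator $\widetilde\lambda$.*

Taking $\alpha_1=\bar\alpha_n/2$ in (b), and combining with (a), gives a sharp threshold.

**Corollary 3.2.** *Let $\bar\alpha_n\ge2\alpha_0$. The coefficient $\lambda^X(1,1)$ can be estimated with relative error tending to zero in probability, uniformly over $\bigcup_{\alpha_0\le\alpha\le\bar\alpha_n}\mathcal H(\alpha)$ and over the marginals, if and only if $\bar\alpha_n=o(n^{\beta/(2\beta+1)})$.*

Next we compare (2.1) with estimators based on $\widehat\lambda^{\rm emp}$. We use the Fréchet generator $P(G\le x)=\exp(-x^{-\alpha})$ from the simulations of KKP. It belongs to $\mathcal H(\alpha)$ with $\beta=B=1$. Let ${\rm amse}_\alpha(k,w)$ denote the asymptotic mean squared error of their estimator of $\alpha$, as given in their Corollary 3.1.

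**Theorem 3.3.** *Let $G$ be Fréchet.*

*(a) Let $0<\rho<1$. There are $c,C,\alpha_1>0$, depending only on $\rho$, such that for every fixed $\alpha\ge\alpha_1$, every $k$ and every nonnegative weight $w$,*
$${\rm amse}_\alpha(k,w)\ge\frac c\alpha\Big(\frac2{1+\rho}\Big)^{\alpha/3}n^{-2/3}.$$
*The asymptotic mean squared error of $\widehat\alpha$ with $k=\lceil n^{2/3}\rceil$ is at most $C\alpha^2n^{-2/3}$.*

*(b) Let $|\rho|<1$ and $\alpha=\alpha_n$ with $\liminf\alpha_n/\ln n>2/\ln(2/(1+\rho))$. For every $k=o(n)$ and $x_0>0$, with probability tending to one, $\widehat\lambda^{\rm emp}(\cdot,\cdot\,;k)$ vanishes identically on $[0,x_0]^2$.*

In this example, methods that fit $\widehat\lambda^{\rm emp}$ on a bounded set break down when $\alpha$ exceeds a multiple of $\ln n$. In contrast, $\widehat\alpha/\alpha-1=O_p(n^{-1/3})$ for $\alpha=o(n^{2/3})$, and $\widehat\lambda/\lambda^X\to1$ in probability for $\alpha=o(n^{1/3})$.

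## 4 Elliptical Copulas in Higher Dimensions

Let $Z=GAU$, where $U$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $G$. The dimension $d$ and the positive definite correlation matrix $R=AA^T$ are fixed. With $A_j$ the rows of $A$, formula (1.1) becomes
$$\lambda(\alpha;x,R)=\frac{E\min_j x_j(A_jU)_+^\alpha}{E(U_1)_+^\alpha}.$$

All bivariate marginals have the same generator $G_2=G(U_1^2+U_2^2)^{1/2}$. Following KKP, we let $\widehat\alpha$ be the average of the pairwise estimators and put $\widehat R=(\widehat\rho_{ij})$. This matrix is positive definite with probability tending to one.

**Theorem 4.1.** *If (A1)–(A3) hold for $G_2$, then for every $x_0>1$,*
$$\sup_{x\in[1/x_0,x_0]^d}\Big|\ln\frac{\lambda(\widehat\alpha;x,\widehat R)}{\lambda(\alpha_n;x,R)}\Big|=O_p\Big(\frac{\alpha_n}{\sqrt k}\Big).$$

## 5 Proofs

A dot denotes $\partial/\partial\alpha$. The positive constants $c,C$ may change from line to line. They may depend on $\omega$, on the constants in the assumptions and on a positive lower bound $\alpha_0$ for $\alpha$. They do not depend on $n$ or on the variables $\alpha,u,\theta$.

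The ratio $\sin\phi/\sin(\omega-\phi)$ increases on $(0,\omega)$. Hence the first term in $D(\theta,\phi)$ is the larger one exactly when $\phi\le\theta$, and
$$s(\theta):=s_\alpha(\theta)=J(\theta)+J(\omega-\theta),\qquad J(\theta)=\int_0^\theta\Big(\frac{\sin\phi}{\sin\theta}\Big)^\alpha d\phi .$$

Since $\ln(\sin\theta/\theta)=-\sum_{j\ge1}c_j\theta^{2j}$ with $c_j>0$, we have
$$J(\theta)=\theta\int_0^1y^\alpha\exp\Big\{\alpha\sum_jc_j(1-y^{2j})\theta^{2j}\Big\}dy .$$
Thus $J$ is increasing and convex on $[0,\pi)$, and
$$J(\theta)\ge\frac\theta{1+\alpha},\qquad s(\theta)\ge\frac\omega{1+\alpha}.\tag{5.1}$$
Monotonicity also proves (1.2), because $\lambda(\alpha;1,1,\rho)=\sin^\alpha(\omega/2)J(\omega/2)/J(\pi/2)$.

For $\theta\le\pi/2$, the substitution $v=\alpha\ln(\sin\theta/\sin\phi)$ gives
$$\alpha J(\theta)=\int_0^\infty e^{-v}\tan\arcsin(e^{-v/\alpha}\sin\theta)\,dv .\tag{5.2}$$
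The same integral with an extra factor $v$ equals $-\alpha^2\dot J(\theta)$. As (5.2) increases in $\alpha$, we get for $\theta\le\pi/2$
$$0<-\alpha\dot J\le J,\qquad \alpha J(\theta)\uparrow\tan\theta,\qquad-\alpha^2\dot J(\theta)\to\tan\theta\quad(\alpha\to\infty).\tag{5.3}$$
Finally, the definition of $J$ and Stirling's formula give
$$J(\theta)\ge J(\pi/2)\sin^{-\alpha}\theta\quad(\theta\ge\pi/2),\qquad c\le\sqrt\alpha\,J(\pi/2)\le C .\tag{5.4}$$

**Proof of Theorem 2.1.** By (5.1), (5.3), (5.4) and bounded convergence, $\kappa\to1$ as $\alpha\to0$, and $\kappa/\alpha$ has the stated limit.

We show that $\dot\kappa=-\int\dot s/s^2$ has the same limit, which gives $\zeta\to1$. On $\mathcal I$, the integrand converges by (5.3) and is bounded by $1/(\alpha s)\le C$. For $\theta>\pi/2$ we have $D\ge\ln\sin\theta$ and $De^{-\alpha D}\le1/\alpha$, so $|\dot s|\le s|\ln\sin\theta|+\pi/\alpha$. By (5.4),
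$$|\dot s|/s^2\le C\sqrt\alpha\,|\ln\sin\theta|\sin^\alpha\theta+C\sin^{2\alpha}\theta,$$
which is bounded and tends to zero. The case $\omega-\theta>\pi/2$ is symmetric.

It remains to show that $\dot\kappa=-2\int_0^\omega\dot J/s^2$ is positive. For $\omega\le\pi/2$ this follows from (5.3). Let $\omega>\pi/2$, and put
$$K=\int_0^\pi\sin^\alpha\phi\,d\phi,\qquad l(\theta)=\ln\sin\theta-\dot K/K,\qquad\varrho(\theta)=s(\theta)\sin^\alpha\theta/K .$$
Differentiating $J(\theta)+J(\pi-\theta)=K\sin^{-\alpha}\theta$ gives $-\dot J(\theta)=\dot J(\pi-\theta)+Kl(\theta)\sin^{-\alpha}\theta$. Therefore
$$\frac{\dot\kappa}2=\int_0^{\pi-\omega}\frac{-\dot J}{s^2}\,d\theta+\int_{\pi/2}^\omega\big(-\dot J(\pi-\theta)\big)\Big(\frac1{s^2(\pi-\theta)}-\frac1{s^2(\theta)}\Big)d\theta+\frac1K\int_{\pi/2}^\omega\frac{l(\theta)\sin^\alpha\theta}{\varrho^2(\theta)}\,d\theta .$$

The first term is positive. The second is nonnegative, because $s$ is convex and symmetric about $\omega/2$, and $|\pi-\theta-\omega/2|\le\theta-\omega/2$.

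For the third term, write
$$1-\varrho(\theta)=K^{-1}\sin^\alpha\theta\,\big(J(\pi-\theta)-J(\omega-\theta)\big).$$
This decreases on $(\pi/2,\omega)$, since $J$ is increasing and convex. Thus $\mathbf 1(\theta<\omega)\varrho^{-2}$ and $l$ are both nonincreasing on $(\pi/2,\pi)$. Moreover, $\int_{\pi/2}^\pi l(\theta)\sin^\alpha\theta\,d\theta=0$. The third term is therefore nonnegative by Chebyshev's association inequality. ∎

We prepare the proof of Theorem 2.2 with five lemmas.

**Lemma 5.1.** *The derivative $\partial_\omega\ln\kappa(\alpha,\omega)$ is bounded uniformly in $\alpha>0$ and in $\omega$ from a compact subset of $(0,\pi)$.*

*Proof.* Differentiate, and fold the integral at $\omega/2$:
$$\partial_\omega\kappa=\frac1{J(\omega)}-\int_0^\omega\frac{J'(\omega-\theta)}{s^2(\theta)}d\theta=\frac1{J(\omega)}-\int_{\omega/2}^\omega\frac{s'(\theta)+2J'(\omega-\theta)}{s^2(\theta)}d\theta .$$
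Here $0\le\int_{\omega/2}^\omega s'/s^2\le1/s(\omega/2)$. With $\theta_1=(\omega+\pi)/4$, convexity and (5.3) give, for $\theta\ge\omega/2$,
$$0\le J'(\omega-\theta)\le\frac{J(\theta_1)}{\theta_1-\omega/2}\le C\min(1,1/\alpha).$$
By (5.1), $|\partial_\omega\kappa|\le C(1+\alpha)$. On the other hand, $\kappa\ge1$, and $\kappa\ge c\alpha$ by (5.3). ∎

From now on (A1) and (A2) hold, $n$ is large, and $a,t_0,\zeta,\sigma$ refer to $\alpha_\infty$. Since the estimators depend only on ranks, we take $X_i=Z_i$.

Write $p_n=k/n$, $Y=Y_n$ and $G=r(p_nV)$, with $V$ uniform on $(0,1/p_n)$. Put $z(u,\theta)=r(p_nu)(\sin\theta,\sin(\omega-\theta))^T$. We regard functions of $z$ as functions of $(u,\theta)$, and set such integrands to zero for $u\ge1/p_n$. With $dm=du\,d\theta/(2\pi)$ on $(0,\infty)\times(0,\omega)$,
$$nE[\mathbf 1(Z>0)f(Z)]=k\int f\,dm .$$

In the positive quadrant, $z(u',\phi)>z(u,\theta)$ if and only if $Y(u')-Y(u)>\alpha_nD(\theta,\phi)$. Define
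$$\Lambda=2\pi\alpha_nS/p_n,\qquad H(y)={\rm Leb}\{u:Y(u)>y\},\qquad W_\theta(v)=\alpha_n{\rm Leb}\{\phi:\alpha_nD(\theta,\phi)<v\}.$$
By Fubini's theorem, for $\theta\in(0,\omega)$,
$$\Lambda(u,\theta)=\int H(Y(u)+v)\,dW_\theta(v)=\int_0^{1/p_n}W_\theta\big(Y(u')-Y(u)\big)\,du' .\tag{5.5}$$

The function $D(\theta,\cdot)$ is strictly convex. Hence $W_\theta$ is continuous, vanishes up to $v_0=\alpha_n\min_\phi D(\theta,\phi)$, and is concave on $[v_0,\infty)$. We have $v_0=0$ on $\mathcal I$, and $v_0=\alpha_n\ln\sin\theta$ for $\theta\ge\pi/2$.

Summing the upper bound in (A2) over dyadic points gives
$$Y(u)-Y(u')\le C\max(1/u,u')^{1/8},\qquad u<u'\le n^\delta .\tag{5.6}$$

**Lemma 5.2.** *Fix $t>0$. With constants that may depend on $t$, the following hold.*

*(i) $\Lambda(u,\theta)\ge cu^{\delta/2}$ for $1\le u<1/p_n$ and all $\theta\in(-\pi,\pi]$.*

*(ii) $\alpha_n\int_{\theta\notin\mathcal I}e^{-t\Lambda}dm\le C$.*

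*(iii) The function $\Gamma_t(z)=\alpha_n\int\mathbf 1(z'<z)e^{-t\Lambda(z')}dm(z')$ satisfies $\int(\Gamma_t+\Gamma_t^3)\,dm\le C$.*

*Proof.* (i) In the linear coordinates in which $Z$ is spherical, $\{z'>z(u,\theta)\}$ is a wedge of opening $\omega$. Its apex lies at distance $r=r(p_nu)$ from the origin. Every point of the circle of radius $G>r$ is at distance at least $G-r$ from the apex. The wedge therefore cuts out an arc of length at least $\omega(G-r)$, so
$$S(z)\ge\frac{\omega}{2\pi}E(1-r/G)_+ .$$
Restricting the expectation to $V\le u/2$ and using (A2) gives $\Lambda\ge cu^{7/8}$ for $1\le u\le n^\delta$. The expectation increases in $u$. Hence $\Lambda\ge cn^{7\delta/8}\ge cu^{\delta/2}$ for $n^\delta<u<1/p_n$.

(ii) Let $\pi/2\le\theta<\omega$. If $0<\Theta<\pi/2$ and the first coordinate of $Z$ exceeds $z_1$, then $Z>z$. Hence $S(z)\ge\bar F(z_1)/2$, where $\bar F=1-F$ and $F$ is the marginal distribution function of $Z$. Since $\bar F(Z_{11})$ is uniform, these angles contribute at most
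$$\frac{\alpha_n}{p_n}\int_0^1e^{-\pi t\alpha_ny/p_n}dy\le\frac1{\pi t}.$$
The angles with $\omega-\theta\ge\pi/2$ are treated symmetrically.

(iii) Write $z'=z(u',\phi)$. Split $\Gamma_t=\Gamma^{\rm out}+\Gamma^{\rm in}$ according to $\phi\notin\mathcal I$ or $\phi\in\mathcal I$. By (ii), $\Gamma^{\rm out}\le C$. By Fubini's theorem and (ii) with $t/2$,
$$\int\Gamma^{\rm out}dm=\frac1{2\pi}\int_{\phi\notin\mathcal I}\Lambda e^{-t\Lambda}dm\le C .$$

Now let $\phi\in\mathcal I$. For $0<h\le\phi/2$, we have $D(\phi,\phi-h)\le h\cot(\phi-h)\le2h(\cot\phi+h)$. Take $h=c/(\alpha_n\cot\phi+\sqrt{\alpha_n})$ with $c$ small. This is admissible because $\phi(1+\cot\phi)\ge1$. Together with the symmetric argument, we obtain
$$1/W_\phi(1)\le C\big(\min\{\cot\phi,\cot(\omega-\phi)\}+\alpha_n^{-1/2}\big)\le C .\tag{5.7}$$

For $\phi>\theta$ we have $D(\phi,\theta)=\int_\theta^\phi\cot y\,dy\ge(\phi-\theta)^2/2$. So the integral of $\alpha_n\cot\phi+\sqrt{\alpha_n}$ over $\{\phi\in\mathcal I:\phi>\theta,\ \alpha_nD(\phi,\theta)<\Delta\}$ is at most $\Delta+\sqrt{2\Delta}$. Treating $\phi<\theta$ symmetrically, we get for all $\theta\in(0,\omega)$ and $\Delta>0$
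$$\alpha_n\int_{\mathcal I}\mathbf 1\big(\alpha_nD(\phi,\theta)<\Delta\big)\frac{d\phi}{W_\phi(1)}\le C(1+\Delta).\tag{5.8}$$

As $D(\phi,\cdot)\ge0$, the relation $z(u',\phi)<z(u,\theta)$ forces $u'>u$. For $u'\le n^\delta$, put $M=\max(1/u,u')^{1/8}$. By (5.6), the relation also forces $\alpha_nD(\phi,\theta)<CM$. Moreover, (5.5), (A2) and the concavity of $W_\phi$ yield
$$\Lambda(u',\phi)\ge\frac{u'}2W_\phi\big(Y(u'/2)-Y(u')\big)\ge c\,u'W_\phi(1)/M .$$

We split the integral defining $\Gamma^{\rm in}$ into three parts.

- The range $u<u'\le\min(1/u,n^\delta)$ is empty unless $u<1$, and on it $M=u^{-1/8}$. Integrating first over $u'$ and then applying (5.8) gives at most $CM^2=Cu^{-1/4}$.
- For $\langle u\rangle<u'\le n^\delta$, (5.7) gives $e^{-t\Lambda}\le C\exp(-cu'^{7/8})/W_\phi(1)$. By (5.8), this part is at most $C\int_u^\infty u'^{1/8}\exp(-cu'^{7/8})\,du'$.
- For $u'>n^\delta$ we have $\alpha_n\le u'^{1/\delta}$. By (i), this part is at most $C\int_u^\infty u'^{1/\delta}\exp(-cu'^{\delta/2})\,du'$.

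Thus $\Gamma^{\rm in}(u,\theta)\le Cu^{-1/4}\exp(-cu^{\delta/2})$. This bound and its cube are integrable. ∎

In the next three lemmas, $q=2\pi\alpha_nt_n/k$ with $t_n\to t\in(0,\infty)$. Then $q\to0$ and $nqS=t_n\Lambda$. Define
$$f_n(z)=\mathbf 1(z>0)(1-qS(z))^{n-1},\qquad g_n(z)=(n-1)q\,E\big[\mathbf 1(0<Z<z)(1-qS(Z))^{n-2}\big],$$
and put $h_n=f_n-g_n$.

**Lemma 5.3.** *Both $\int f_n\,dm$ and $\int g_n\,dm$ tend to $t_0/t$, and $\int|h_n|^3dm=O(1)$. If $t=t_0$, then $\int h_n^2\,dm\to\zeta^2\sigma^2$.*

*Proof.* By (A2) and monotonicity, $H(y)\to e^{-y}$ locally uniformly. By (5.6), $H(y)\le Cy^{-8}$ for $y>0$. It follows from (5.5) that
$$\Lambda(u,\theta_n)\to ua(\theta)\quad\text{whenever }\theta_n\to\theta\text{ and }a(\theta)<\infty .\tag{5.9}$$
For $\alpha_\infty<\infty$ this is bounded convergence. For $\alpha_\infty=\infty$ it is dominated convergence: $W'_{\theta_n}(v)$ is a sum of two tangent factors as in (5.2), so it is bounded and tends to $a(\theta)$.

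Parts (i) and (ii) of Lemma 5.2 now show that $f_n\to f:=e^{-tua(\theta)}$ in $L^1(m)$, where $\int f\,dm=t_0/t$. They also give
$$\int g_n\,dm=\frac{n-1}n\int t_n\Lambda(1-qS)^{n-2}dm\to\int_{a<\infty}tua\,e^{-tua}dm=\frac{t_0}t .$$

If $\alpha=\alpha_\infty<\infty$, then (5.9) and Fatou's lemma give
$$\liminf g_n(u,\theta)\ge g(u,\theta):=\int_0^\omega\frac{\exp\{-tua(\phi)e^{\alpha D(\phi,\theta)}\}}{s_\alpha(\phi)}d\phi .$$

If $\alpha_\infty=\infty$ and $\theta\in\mathcal I$, substitute $\phi=\theta+y/\alpha_n$. Then $\alpha_nD(\phi,\theta)$ tends to $y\cot\theta$ for $y>0$, and to $|y|\cot(\omega-\theta)$ for $y<0$. In this case Fatou's lemma gives
$$\liminf g_n(u,\theta)\ge g(u,\theta):=E_1(tua(\theta)),\qquad E_1(x)=\int_0^\infty\exp(-xe^v)\,dv .$$
We put $g=0$ outside $\mathcal I$.

In both cases, direct integration shows that $\int g\,dm=t_0/t$. Dominated convergence gives $\int(g-g_n)_+dm\to0$. Since the integrals also converge, $g_n\to g$ in $L^1(m)$.

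We have $f_n\le1$ and $g_n\le C\Gamma_{t/8}$. By Lemma 5.2(iii), $h_n$ is therefore bounded in $L^3(m)$, and hence $h_n\to f-g$ in $L^2(m)$.

Let $t=t_0$. In the finite case, rescaling $u$ and using $2\pi t_0\alpha=\kappa$ gives $\int(f-g)^2dm=\zeta^2\sigma^2$. In the infinite case, this integral equals
$$\int_0^\infty(e^{-x}-E_1(x))^2dx=\tfrac12-2\ln2+2\ln2=\tfrac12 .\qquad∎$$

**Lemma 5.4.** *If $t=t_0$, then $k^{-1/2}(T(q)-\mu(q))\xrightarrow{d}N(0,\zeta^2\sigma^2)$.*

*Proof.* Let $T^\circ=\sum_i\mathbf 1(Z_i>0)(1-q)^{N_i}$. Then $ET^\circ=\mu(q)$, and $E[T^\circ\mid Z_1]$ equals $h_n(Z_1)$ plus a constant. The linear term in the Hoeffding decomposition of $T^\circ$ is therefore $\sum_i(h_n(Z_i)-Eh_n(Z_i))$. Its variance is
$$k\Big\{\int h_n^2\,dm-p_n\Big(\int h_n\,dm\Big)^2\Big\}\sim k\zeta^2\sigma^2,$$
and the sum of its third absolute moments is $O(k)$. Lyapunov's theorem gives the asserted limit for this term.

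We next bound the remainder. Let $\xi_i$ be independent Bernoulli$(q)$ variables, independent of the sample, and put
$$M=\sum_i\xi_i\mathbf 1(Z_i>0)\prod_{l\ne i}\big(1-\xi_l\mathbf 1(Z_l>Z_i)\big).$$
Then $E[M\mid Z_1,\dots,Z_n]=qT^\circ$. Also, $M$ is a function of the iid variables $\widetilde Z_i$, which equal $Z_i$ if $\xi_i=1$ and a fixed symbol $*$ otherwise. For any square integrable $\varphi$ with $E\varphi(\widetilde Z_1)=0$,
$${\rm Var}\,E[\varphi(\widetilde Z_1)\mid Z_1]=q^2{\rm Var}\,\varphi(Z_1)\le q\,E\varphi^2(\widetilde Z_1).$$
Apply this inequality in each coordinate. Conditioning on the sample maps a Hoeffding component of order $j$ to one of order $j$, and multiplies its variance by at most $q^j$. So the components of $T^\circ$ of order at least two have total variance at most $q^{-2}q^2\,{\rm Var}M={\rm Var}M$.

Let $M'$ be $M$ with $\xi_1$ set to zero. The Efron–Stein (1981) inequality gives ${\rm Var}M\le nE(M-M')^2$. We have $M-M'=\xi_1(\chi-Q)$. Here $\chi$ indicates that $Z_1>0$ and that no retained point dominates $Z_1$. The variable $Q$ is the number of points counted in $M'$ that $Z_1$ dominates.

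Given $Z_1=z$, we have $E\chi=f_n(z)$ and $EQ=g_n(z)$. With independent copies $Z,Z'$,
$$EQ(Q-1)\le(nq)^2E\big[\mathbf 1(0<Z,Z'<z)\big(1-q\max\{S(Z),S(Z')\}\big)^{n-3}\big]\le C\,\Gamma_{t/8}^2(z).$$
The last step bounds the maximum from below by the average. Lemmas 5.2 and 5.3 now give ${\rm Var}M\le Ckq=O(\alpha_n)=o(k)$.

It remains to replace $T^\circ$ by $T(q)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j\|\widehat F_j-F\|_\infty\le Ln^{-1/2}$ with probability at least $1-4e^{-2L^2}$. On this event, the $i$th summands of the two statistics differ only if $Z_i\in\mathcal B$, where
$$\mathcal B=\{z:\min_j|F(z_j)-\tfrac12|\le Ln^{-1/2}\},\qquad P(Z\in\mathcal B)\le4Ln^{-1/2}.$$
The set $\mathcal B$ is a union of two strips around the axes, so $P(Z\in\mathcal B\mid V=u)$ is nondecreasing in $u$. By Lemma 5.2(i), $(1-qS(Z))^{n-1}\le C\exp(-cV^{\delta/2})$, which decreases in $V$. Chebyshev's association inequality gives
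$$nE\big[\mathbf 1(Z\in\mathcal B)(1-qS(Z))^{n-1}\big]\le CLkn^{-1/2}=o(\sqrt k).$$
Since $L$ is arbitrary, $T(q)-T^\circ=o_p(\sqrt k)$. ∎

**Lemma 5.5.** *If $t=t_0$ and (A3) holds, then*
$$\sqrt k\,\Big(\frac{\mu(q)}k-\frac{\kappa(\alpha_n,\omega)}{kq}\Big)=O(1).$$
*If also $\Psi_n\to\Psi$ as in Theorem 2.2(b), this expression tends to $\zeta\,b(\alpha_\infty,\Psi)$.*

*Proof.* Put $\Lambda_0(u,\theta)=u\alpha_ns_{\alpha_n}(\theta)$ for all $u>0$. Then $\int e^{-t_n\Lambda_0}dm=\kappa(\alpha_n,\omega)/(kq)$. For $0\le y\le n/2$ we have $|(1-y/n)^{n-1}-e^{-y}|\le Cn^{-1}e^{-y/4}$. It therefore suffices to study
$$\sqrt k\int\big(e^{-t_n\Lambda}-e^{-t_n\Lambda_0}\big)dm .$$

Write $\varepsilon=k^{-1/2}$ and $\psi(u)=u^{-1/8}+u^{C_0}$, and fix $0<\eta<\min\{\delta,1/(2C_0)\}$. The range $u<1/k$ contributes $O(k^{-1/2})$. The range $u>k^\eta$ contributes $o(1)$, by (5.1) and Lemma 5.2(i).

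Uniformly in $x\in[k^{-2},k^\eta]$ we have $\varepsilon\psi(x)\to0$. Apply (A3) at the points $x\exp(\pm C\varepsilon\psi(x))$, with $C$ large. Since $Y$ is monotone, this gives
$$|H(-\ln x)-x|\le C\varepsilon x\psi(x).\tag{5.10}$$
If $\Psi_n\to\Psi$, the same inversion gives $\sqrt k(H(-\ln x)/x-1)\to\Psi(x)$ locally uniformly. Since $H(-\ln x)\le2x$, Fubini's theorem and (A3) also give
$$\int_{-\ln x}^\infty|H(y)-e^{-y}|\,dy\le\int_0^{2x}|Y(u)+\ln u|\,du\le C\varepsilon x\psi(x).\tag{5.11}$$

Now let $1/k\le u\le k^\eta$, and put
$$x=e^{-Y(u)-v_0},\qquad\varphi(v)=W_\theta'(v_0+v),\qquad\bar\varphi=\int_0^\infty e^{-v}\varphi(v)\,dv .$$
Then $x\ge u/2$, and
$$\Lambda=\int_0^\infty H(v-\ln x)\varphi(v)\,dv,\qquad x\bar\varphi=\Lambda_0e^{-\varepsilon\Psi_n(u)} .$$
Since $\varphi$ is nonincreasing, $\varphi(1)\le\int_0^1\varphi\le e\bar\varphi$ and $\bar\varphi\le2\int_0^1\varphi$. Furthermore, $\bar\varphi=e^{v_0}\alpha_ns_{\alpha_n}(\theta)\ge c$, by (5.1) on $\mathcal I$ and by (5.4) outside $\mathcal I$.

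If $x>k^\eta$, then $\Lambda_0\ge ck^\eta$. By (5.10) and the monotonicity of $H$, also $\Lambda\ge ck^\eta$. Such points contribute $o(1)$.

If $x\le k^\eta$, use (5.10) for $v\le1$ and (5.11) for $v>1$. This gives
$$|\Lambda/\Lambda_0-1|\le C\varepsilon(\psi(u)+\psi(x))=o(1).$$
As $\Lambda_0\ge cx\ge cu/2$, we obtain
$$\sqrt k\,|e^{-t_n\Lambda}-e^{-t_n\Lambda_0}|\le Cu^{-1/8}e^{-c\Lambda_0}\le Cu^{-1/8}e^{-cu}.\tag{5.12}$$
The right side is integrable, which proves boundedness.

Suppose now that $\Psi_n\to\Psi$, and fix $(u,\theta)$. If $a(\theta)=\infty$, the middle term of (5.12) tends to zero. If $a(\theta)<\infty$, the measures $e^{-v}dW_\theta(v)$ converge weakly to $a(\theta)P_\theta$. Hence
$$\sqrt k(\Lambda-\Lambda_0)=\int\sqrt k\big(H(Y(u)+v)-ue^{-v}\big)dW_\theta(v)\to ua(\theta)\int\big(\Psi(ue^{-v})-\Psi(u)\big)P_\theta(dv).$$
Indeed, the integrand converges uniformly for bounded $v$. By (5.11) and the boundedness of $\varphi(1)$, the part $v>L$ is $O(e^{-7L/8})$ as $n\to\infty$. Dominated convergence, with the bound (5.12), completes the proof. ∎

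**Proof of Theorem 2.2.** The function $\mu$ is continuous and strictly decreasing. By Lemma 5.3, $\mu(2\pi\alpha_nt/k)/k\to t_0/t$ for every $t>0$. Hence $q_n$ exists, and
$$kq_n\sim2\pi\alpha_nt_0\sim\kappa(\alpha_n,\omega).$$
By Theorem 2.1, $\zeta(\cdot)$ is positive and continuous on $(0,\infty]$. It follows that $\alpha_n^*$ exists and $\alpha_n^*/\alpha_n\to1$.

Whenever $q/q_n\to1$, Lemma 5.3 gives $-q\mu'(q)=k\int g_n\,dm\sim k$. For $q=q_n(1+y/\sqrt k)$ we thus have $\mu(q)=k-y\sqrt k+o(\sqrt k)$. Since $T$ is continuous and nonincreasing,
$$P\big(\sqrt k(\widehat q/q_n-1)\le y\big)=P(T(q)\le k)=P\big(k^{-1/2}(T(q)-\mu(q))\le y+o(1)\big).$$
By Lemma 5.4, $\sqrt k(\widehat q/q_n-1)\xrightarrow{d}N(0,\zeta^2\sigma^2)$.

The U-statistic $\widehat\tau$ has a bounded kernel, so $\widehat\omega-\omega=O_p(n^{-1/2})$ uniformly in $G$. Lemma 5.1 then yields
$$\ln\kappa(\widehat\alpha,\omega)-\ln\kappa(\alpha_n^*,\omega)=\ln(\widehat q/q_n)+o_p(k^{-1/2}).$$
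The mean value theorem in the variable $\ln\alpha$ proves (a).

For $q=q_n$, the expression in Lemma 5.5 is $\sqrt k\{1-\kappa(\alpha_n,\omega)/\kappa(\alpha_n^*,\omega)\}$. Another application of the mean value theorem, together with (a), proves (b). ∎

**Proof of Theorem 2.3.** Put
$$\Phi_\alpha(\theta)=\frac{\int_0^\theta\sin^\alpha\phi\,d\phi}{\int_0^\pi\sin^\alpha\phi\,d\phi}=\frac{J(\theta)\sin^\alpha\theta}{2J(\pi/2)}.$$
Then $\lambda=\min_\theta\{x\Phi_\alpha(\theta)+y\Phi_\alpha(\omega-\theta)\}$. The minimizer $\theta_0$ solves $x\sin^\alpha\theta_0=y\sin^\alpha(\omega-\theta_0)$, and the two summands are in the ratio $J(\theta_0):J(\omega-\theta_0)$. Hence
$$\partial_\omega\ln\lambda=\frac1{s(\theta_0)},\qquad\partial_\alpha\ln\lambda=\ell_\alpha(\theta_0)+\ell_\alpha(\omega-\theta_0),\qquad\ell_\alpha:=\frac Js\,\partial_\alpha\ln\Phi_\alpha .$$
By (5.1), replacing $\widehat\omega$ by $\omega$ changes $\ln\widehat\lambda$ by $O_p(\alpha_nn^{-1/2})$, uniformly in $x,y$.

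We claim that
$$\big|\partial_\alpha\ln\Phi_\alpha(\theta)-\ln\sin\min(\theta,\pi/2)\big|\le1/\alpha .\tag{5.13}$$
For $\theta\le\pi/2$ this follows from (5.3). For $\theta>\pi/2$, use $\Phi_\alpha(\theta)=1-\Phi_\alpha(\pi-\theta)\ge1/2$. The left side is then at most $\sin^\alpha\theta\,(|\ln\sin\theta|+1/\alpha)\le1/\alpha$.

The function $J/s$ increases in $\theta$. Near zero it is at most $C\theta$, by (5.1) and (5.3). As $\alpha\to\infty$, it tends to $\tan\theta/(\tan\theta+\tan(\omega-\theta))$ on $\mathcal I$, to $0$ on the left of $\mathcal I$, and to $1$ on the right. This limit is continuous, so the convergence is uniform. With (5.13), it follows that $\ell_\alpha(\theta)$ extends continuously to the compact set $[\alpha_0,\infty]\times[0,\omega]$. In particular, $L_n$ is bounded.

Finally, $\theta_0$ is a fixed continuous function of $\ln(y/x)/\alpha\in[-\infty,\infty]$. Multiplying $\alpha$ by $1+o(1)$ therefore changes $\theta_0$, and hence $\partial_\alpha\ln\lambda$, by $o(1)$ uniformly in $x,y$. Since $\widehat\alpha-\alpha_n=O_p(\alpha_n/\sqrt k)$, the mean value theorem gives the result. ∎

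For later use, let $\theta<\pi/2$. Under the weight $\sin^\alpha$, the derivative $\partial_\alpha\ln\Phi_\alpha(\theta)$ is the mean of $\ln\sin$ over $(0,\theta)$ minus its mean over $(0,\pi/2)$. It is therefore negative. Together with (5.13) and continuity, this gives
$$\partial_\alpha\ln\lambda(\alpha;1,1,\rho)\le-c\qquad(\alpha\ge\alpha_0).\tag{5.14}$$

**Proof of Theorem 3.1.** (a) It suffices to prove tightness along any subsequence with $G\in\mathcal H(\alpha_n)$, $\alpha_0\le\alpha_n\le\bar\alpha_n$, and $\alpha_n$ convergent in $[\alpha_0,\infty]$. Condition (A1) holds with $\delta<1/(4\beta+2)$. For $u\le n^\delta$,
$$|Y_n(u)+\ln u|\le Bp_n^\beta(1+u^\beta)\le2Bn^{-\delta\beta}.$$
Since $\sqrt k\,p_n^\beta\to1$, (A2) and (A3) hold. Now apply Theorems 2.2 and 2.3.

(b) Put $p_0=n^{-1/(2\beta+1)}$, $\varepsilon=\min(\beta B,1)p_0^\beta$ and $\alpha_2=(1+\varepsilon)\alpha_1$. Let $r_1(p)=p^{-1/\alpha_1}$. Let $r_2=r_1$ on $[p_0,1)$, and $r_2(p)=r_1(p_0)(p/p_0)^{-1/\alpha_2}$ for $p<p_0$. Then
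$$|\alpha_2\ln r_2(p)+\ln p+\varepsilon\ln p_0|=\varepsilon\ln_+(p/p_0)\le Bp^\beta,$$
so $r_j$ defines a member of $\mathcal H(\alpha_j)$ for $j=1,2$.

The Kullback–Leibler divergence between the two samples is $np_0(\varepsilon-\ln(1+\varepsilon))\le1/2$. By Pinsker's inequality, every test between them has an error probability of at least $1/4$. The two values of $\alpha$ differ by at least $c\alpha_1/\sqrt k$. By (5.14), so do the two values of $\ln\lambda^X(1,1)$. Applying the testing bound to the test that selects the value nearer to the estimator proves (b). ∎

**Proof of Theorem 3.3.** (a) For $k=\lceil n^{2/3}\rceil$, Theorem 2.2(b) applies with $\Psi(u)=(1-u)/2$. The asymptotic mean squared error of $\widehat\alpha$ is $\alpha^2(\sigma^2+b^2)/k$. By Theorem 3.1(a), the limit laws $N(b,\sigma^2)$ are tight over $\alpha\ge\alpha_0$. Hence $\sigma^2$ and $b$ are bounded there, which gives the upper bound.

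For the lower bound, put $m_\alpha=E(\sin\Theta)_+^\alpha$, $d_\alpha=m_{2\alpha}/(2m_\alpha^2)\ge1/2$ and $\xi_j=m_\alpha z_j^{-\alpha}$. Expanding the Fréchet tail gives
$$\bar F(z_j)=\xi_j-d_\alpha\xi_j^2+O(\xi_j^3),$$
$$S(z)=\lambda(\alpha;\xi_1,\xi_2,\rho)-d_\alpha\lambda(2\alpha;\xi_1^2,\xi_2^2,\rho)+O(\min_j\xi_j^3).$$
The partial derivatives of $\lambda$ in $x$ and $y$ are $\lambda_1=\Phi_\alpha(\theta_0)$ and $\lambda_2=\Phi_\alpha(\omega-\theta_0)$. Thus the second order condition of KKP holds with $A(t)=t$ and limit function
$$b_0(x,y)=d_\alpha\big\{x^2(\Phi_\alpha-\Phi_{2\alpha})(\theta_0)+y^2(\Phi_\alpha-\Phi_{2\alpha})(\omega-\theta_0)\big\}.$$

Their Corollary 3.1 reads
$${\rm amse}_\alpha(k,w)=(k/n)^2{\rm abias}^2+{\rm avar}/k .$$
Here abias is the $w$-average of $b_0/\dot\lambda$, and avar is the variance of the $w$-average of $\widetilde B/\dot\lambda$. The averages run over the points with $x^2+y^2=2$ and $|\ln(y/x)|<\alpha|\ln\rho|$. The last condition is equivalent to $\theta_0\in\mathcal I$. Up to sign,
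$$\widetilde B(x,y)=\mathbb W(x,y)-\lambda_1\mathbb W(x,\infty)-\lambda_2\mathbb W(\infty,y),$$
where $\mathbb W$ is centered Gaussian with covariance $\lambda^X(x\wedge x',y\wedge y')$, under the conventions $\lambda^X(x,\infty)=x$ and $\lambda^X(\infty,y)=y$.

By symmetry, consider $y\ge x$. Then $y\ge1$ and $\omega-\pi/2<\omega-\theta_0\le\omega/2$. The bound on $\partial_\alpha\ln\lambda$, together with (5.1) and (5.4), gives
$$0<-\dot\lambda\le C\lambda=Cy\lambda_2\frac{s(\theta_0)}{J(\omega-\theta_0)}\le C\sqrt\alpha\,y\lambda_2 .$$

Both terms of $b_0$ are nonnegative. Integrating (5.13) gives $\Phi_{2\alpha}(\omega-\theta_0)\le2\sin^\alpha(\omega/2)\lambda_2\le\lambda_2/2$ for large $\alpha$. So $b_0\ge y\lambda_2/4$, and $|{\rm abias}|\ge c/\sqrt\alpha$.

Using $\lambda=x\lambda_1+y\lambda_2$ and (1.2), we find for large $\alpha$
$${\rm Cov}\big(\widetilde B(x,y),\mathbb W(\sqrt2,\sqrt2)\big)=\lambda_1\big(x-\lambda^X(x,\sqrt2)\big)+\lambda_2\big(y-\lambda^X(\sqrt2,y)\big)\ge y\lambda_2/2 .$$
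Divide by $-\dot\lambda$, average, and apply the Cauchy–Schwarz inequality. This gives ${\rm avar}\ge c/(\alpha\lambda^X(1,1))$. For every $k$ we have ${\rm amse}_\alpha(k,w)\ge(|{\rm abias}|\,{\rm avar}/n)^{2/3}$, and (1.2) proves the claim.

(b) Choose $z\in(\sin(\omega/2),1)$ so close to one that $n(\sin(\omega/2)/z)^{\alpha_n}\to0$. The smaller coordinate of $Z$ is at most $G\sin(\omega/2)$, and $P(G>x)\le x^{-\alpha_n}$. Hence, with probability tending to one, no observation has both coordinates above $z$.

On the other hand, $G\to1$ in probability, so $\bar F(z)\to\arccos(z)/\pi>0$. Since $k=o(n)$, the $\lfloor kx_0\rfloor+1$ largest values of each coordinate exceed $z$ with probability tending to one. Thus $\widehat\lambda^{\rm emp}(x_0,x_0;k)=0$ with probability tending to one. ∎

**Proof of Theorem 4.1.** We have $\widehat\alpha-\alpha_n=O_p(\alpha_n/\sqrt k)$ by Theorem 2.2, and $\widehat R-R=O_p(n^{-1/2})$.

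In the formula for $\lambda$, we may replace $U$ by a standard normal vector. Suppose that $(1-\varepsilon)R\le R'\le(1+\varepsilon)R$ with $\varepsilon\le1/2$. Up to factors $e^{\pm C\varepsilon}$, the $N(0,R')$ density lies between the $N(0,(1-\varepsilon)R)$ and $N(0,(1+\varepsilon)R)$ densities. The integrand is homogeneous of degree $\alpha$, so replacing $R$ by $R'$ changes $\ln\lambda$ by at most $C(1+\alpha)\varepsilon$.

It remains to bound the derivative in $\alpha$. Put $M=\min_j(A_jU)_+\in[0,1]$, with $U$ again on the sphere. The logarithmic derivative of the numerator of $\lambda$ is at most
$$x_0^2\,\frac{E(M^\alpha|\ln M|)}{EM^\alpha}$$
in absolute value. This ratio decreases in $\alpha$, because $\ln EM^\alpha$ is convex. The denominator of $\lambda$ is treated in the same way. Hence $|\partial_\alpha\ln\lambda|\le C$ for $\alpha\ge\alpha_0$, and the theorem follows. ∎

## References

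Barndorff-Nielsen, O. and Sobel, M. (1966). On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* **11**, 249–269.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Carnal, H. (1970). Die konvexe Hülle von n rotationssymmetrisch verteilten Punkten. *Z. Wahrsch. Verw. Gebiete* **15**, 168–176.

Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. *J. Am. Statist. Assoc.* **113**, 1565–1582.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Einmahl, J.H.J., Kiriliouk, A. and Segers, J. (2018). A continuous updating weighted least squares estimator of tail dependence in high dimensions. *Extremes* **21**, 205–233.

Einmahl, J.H.J., Krajina, A. and Segers, J. (2008). A method of moments estimator of tail dependence. *Bernoulli* **14**, 1003–1026.

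Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *J. Am. Statist. Assoc.* **88**, 1034–1043.

Haan, L. de and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

Hashorva, E. (2010). On the residual dependence index of elliptical distributions. *Statist. Probab. Lett.* **80**, 1070–1078.

Huser, R., Opitz, T. and Thibaud, E. (2017). Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. *Spatial Statistics* **21**, 166–186.

Klüppelberg, C., Kuhn, G. and Peng, L. (2006). Multivariate tail copula: modeling and estimation. Sonderforschungsbereich 386, Paper 468. Revised version in *Scand. J. Statist.* **35** (2008), 701–718.

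Klüppelberg, C., Kuhn, G. and Peng, L. (2007). Estimating the tail dependence function of an elliptical distribution. *Bernoulli* **13**, 229–251.

Krajina, A. (2012). A method of moments estimator of tail dependence in meta-elliptical models. *J. Statist. Plann. Inference* **142**, 1797–1811.

Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* **49**, 2552–2576.

Lindskog, F., McNeil, A. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In: *Credit Risk: Measurement, Evaluation and Management.* Physica-Verlag, Heidelberg.

Oorschot, J., Segers, J. and Zhou, C. (2023). Tail inference using extreme U-statistics. *Electron. J. Statist.* **17**, 1113–1159.
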